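\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\neigh}{\mathcal{N}}
\newcommand{\swap}{\mathcal{S}}
\newcommand{\wide}{\mathcal{W}}
\newcommand{\partA}{\mathcal{J}_A}
\newcommand{\partB}{\mathcal{J}_B}
\newcommand{\veps}{\varepsilon}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\unit}{\mathbf{e}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\sign}{sign}

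\title{Mesh-independent convergence of domain decomposition with flow updates for entropic optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hybrid scheme of Medina and Schmitzer solves entropic optimal transport by alternating domain decomposition with min-cost flow updates on a graph of cells. They proved that it converges on each fixed mesh, without a rate, and left open whether the flow updates yield any provable acceleration. We show that they do when the graph contains suitable long edges. Let $h$ be the cell size and $\veps$ the regularization. For smooth twisted costs, an arbitrary target measure and an arbitrary initial coupling, the scheme reaches accuracy $\delta$ within $\operatorname{poly}(1/\delta)\,(1+\veps^2/h^2)$ iterations, provided that $h$ and $\veps\log(1/h)$ are polynomially small in $\delta$. The graph has at most $4d+7$ neighbours per cell in dimension $d$ and is fixed in advance. For $\veps=O(h)$ the iteration count is thus independent of the mesh. We prove that no graph can improve the factor $1+\veps^2/h^2$, which locates the threshold for freezing at $\veps\sim\sqrt h$. We also show that with nearest-neighbour edges alone the scheme can freeze on a non-convex domain, even for the squared distance.
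\end{abstract}

\section{Introduction}
\subsection{Motivation}

\paragraph{Entropic optimal transport.}
Let $\mu$ and $\nu$ be probability measures on $X$ and $Y$, let $\Pi(\mu,\nu)$ be the set of their couplings, and let $c$ be a cost function. We are interested in minimizing
\begin{equation}\label{eq:E}
E(\pi):=\langle c,\pi\rangle+\veps\KL(\pi|\mu\otimes\nu),\qquad \pi\in\Pi(\mu,\nu),
\end{equation}
where $\veps>0$. This problem underlies much of computational optimal transport \cite{PC}. On fine grids $\veps$ is often tied to the grid spacing, so one needs convergence estimates that remain meaningful when both tend to zero.

\paragraph{Domain decomposition and freezing.}
Domain decomposition, introduced by Benamou \cite{Be}, improves a coupling by re-solving the transport problem on the cells of two staggered partitions of $X$ in turn. Bonafini and Schmitzer \cite{BS} proved linear convergence for \eqref{eq:E} with a bounded cost. Their contraction factor depends on the partition and approaches one exponentially fast as $\veps\to0$. Bonafini, Medina and Schmitzer \cite{BMS} studied cells of size $h=1/n$ as $n\to\infty$. Mass moves a distance $O(h)$ per iteration, so a macroscopic change takes at least order $n$ iterations. For some non-optimal couplings there is no visible progress even on this time scale. The algorithm is then said to \emph{freeze}.

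\paragraph{Flow updates.}
Against freezing, Medina and Schmitzer \cite{MS} proposed a global step inspired by the flow of Angenent, Haker and Tannenbaum \cite{AHT}. It exchanges the contents of cells along the edges of a graph $\neigh$, according to a min-cost flow. The graph may be chosen freely, and their continuum discussion uses nearest neighbours. Their main result \cite[Section 3.3]{MS} states that, for a continuous cost, fixed $\veps>0$ and fixed connected partitions, the resulting \emph{hybrid scheme} converges weak* to the minimizer of $E$.

That proof uses only that flow updates do not increase $E$, and it gives no rate. The authors point out that the flow has non-optimal stationary points, and they doubt whether any rate better than that of pure domain decomposition can be established \cite[Section 4]{MS}. We are not aware of a published bound on the number of iterations of this scheme that is uniform in the mesh.

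\paragraph{Other methods based on sparse subproblems.}
Schmitzer \cite{Sch} certifies global optimality with sparse neighbourhoods that are rebuilt from the current coupling. Xie, Wang and Zhang \cite{XWZ} optimize over random sets of entries and obtain linear convergence in expectation, with a factor that deteriorates with the size of the problem. For the Euclidean distance as cost, transport reduces approximately to one flow problem on a sparse graph, see for instance \cite{KNP}. That reduction relies on the triangle inequality, whereas in a flow update each piece of mass crosses at most one edge.

\subsection{Contributions and outline}

\paragraph{A mesh-independent rate.}
We study the hybrid scheme exactly as defined in \cite{MS}, and use only the freedom to choose $\neigh$. Our main result, Theorem \ref{thm:main}, states that from every initial coupling
\[
E(\pi^k)-\min E\le\delta+C\exp\Big(-\frac{k}{CM}\Big),\qquad M=\delta^{-(4d+4)}\Big(1+\frac{\veps^2}{h^2}\Big),
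\]
as soon as $h+\veps\log n\le\delta^{2d+3}/C$. The cost is smooth and twisted, $\nu$ is arbitrary, and $X$ need not be convex. A single graph of degree $O(\log n)$ serves all values of $\delta$ and $\veps$. For given $\delta$ and $\veps$, degree $4d+7$ suffices.

For the squared distance the exponents improve. In the regime $\veps\le h^2$ we obtain $M=(\delta^{-1}\log\delta^{-1})^{d+1}$. If in addition $X$ is the cube and the optimal map is bi-Lipschitz, an explicit graph of degree $O(\log n)$ gives $M=\delta^{-1}+\log^2 n$, for all $\delta$ down to order $h$.

\paragraph{How the two updates cooperate.}
The long edges provide global communication, as a coarse space does in Schwarz methods \cite{TW}. There is an obstacle, however. A flow update moves the $Y$-marginal of a cell as a whole, so it cannot improve the product coupling even on the complete graph. We show that a domain decomposition step turns the spread of these marginals into an oscillation of known sign between even and odd cells. Swapping even and odd cells that are far apart converts this oscillation into a decrease of the cost that does not vanish with $h$. When the spread is small, the dual variables of the sparse flow problem certify approximate global optimality. This argument is carried out in Section \ref{sec:upper}.

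\paragraph{Lower bounds.}
In Section \ref{sec:lower} we show that order $\veps^2/h^2$ iterations are necessary for every graph. Hence freezing can be prevented if $\veps\ll\sqrt h$, and cannot be prevented if $\veps\gg\sqrt h$. We also give an example, with the squared distance on a non-convex domain, in which pure domain decomposition needs a number of iterations exponential in $1/\veps$, and the nearest-neighbour hybrid scheme needs at least order $n/\veps$. For $\veps=O(h)$, Theorem \ref{thm:main} reaches any fixed accuracy on this example in a bounded number of iterations.

\paragraph{Scope.}
Our hypotheses on $\mu$ and $c$ are stronger than those of the qualitative result in \cite{MS}. The estimates describe the descent to an accuracy that vanishes with $h$ and $\veps\log n$, and they do not address the rate below that level on a fixed mesh. We do not claim that the powers of $\delta$ are optimal. Section \ref{sec:background} fixes the setting and recalls the algorithm.

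\section{Background}\label{sec:background}
\subsection{Setting and notation}\label{sec:setting}

A number is \emph{dyadic} if it equals $2^{-l}$ for an integer $l\ge0$. Fix $\Lambda\ge1$ and a dyadic number $h_0$. The following assumptions hold throughout.

\begin{itemize}
\item $X\subset[0,1]^d$ is a union of closed dyadic cubes of side $h_0$. The cell size $h=1/n\le\min\{h_0,1/2\}$ is dyadic.
\item The measure $\lambda$ is either Lebesgue measure or, for some integer $s\ge1$, the measure with mass $(h/s)^d$ at the centre of each pixel of the grid of side $h/s$. The probability measure $\mu$ on $X$ has a $\Lambda$-Lipschitz density with respect to $\lambda$, with values in $[1/\Lambda,\Lambda]$.
\item $Y$ is a compact metric space and $\nu$ is any probability measure on $Y$.
\item The cost $c$ is continuous on $[0,1]^d\times Y$ and differentiable in $x$. Its $x$-gradient $\nabla c$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz in $x$. For all $x,x',y,y'$ it satisfies the \emph{twist condition}
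\begin{equation}\label{eq:twist}
|c(x',y)-c(x,y)-c(x',y')+c(x,y')|\le\Lambda\,|\nabla c(x,y)-\nabla c(x,y')|.
\end{equation}
\end{itemize}
Condition \eqref{eq:twist} holds for some $\Lambda$ if $c$ is Lipschitz in $y$ and $y\mapsto\nabla c(x,y)$ has a Lipschitz inverse, uniformly in $x$. For $Y\subset\R^d$ this covers every $C^2$ function of $x-y$ with positive definite Hessian, and in particular the \emph{squared distance} $c(x,y)=|x-y|^2/2$.

The constants denoted by $C$, or implied by $\lesssim$ and $O(\cdot)$, depend only on $d$, $\Lambda$ and $h_0$. We write $\unit_1,\dots,\unit_d$ for the unit vectors, $\|\cdot\|$ for the total variation norm, $\avg_H$ for the arithmetic mean over a finite set $H$, and $\pi_x$ for the disintegration of a coupling $\pi$ at $x$. For a probability measure $P$ and a vector-valued function $q$ we set
\[
\dev(q;P):=\int\Big|q-\int q\diff P\Big|\diff P .
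\]

\subsection{Entropic optimal transport}

We measure the quality of $\pi\in\Pi(\mu,\nu)$ by
\[
\Delta(\pi):=E(\pi)-\min E,\qquad G(\pi):=\langle c,\pi\rangle-\min_{\Pi(\mu,\nu)}\langle c,\cdot\rangle,\qquad \Delta_0(\pi):=G(\pi)+\veps\KL(\pi|\mu\otimes\nu).
\]
The quantity $\Delta_0$ differs from $E$ by a constant and dominates both $\Delta$ and $G$. We prove upper bounds for $\Delta_0$ and lower bounds for $\Delta$.

We use the following standard fact, see \cite[Section 2.2]{BS}. For any two probability marginals and a bounded continuous cost, \eqref{eq:E} has a unique minimizer. Its density with respect to the product of the marginals is
\begin{equation}\label{eq:gibbs}
\exp\big((\alpha(x)+\beta(y)-c(x,y))/\veps\big)
\end{equation}
for some bounded measurable functions $\alpha$ and $\beta$.

\subsection{Domain decomposition and the hybrid scheme}

\begin{definition}[Cells]
The \emph{basic cells} are the cubes $X_i=h(i+[0,1]^d)$ contained in $X$. Their index set is $I\subset\Z^d$ and their centres are $z_i$. The partitions $\partA$ and $\partB$ consist of the non-empty intersections of $I$ with the sets $2q+\{0,1\}^d$ and $2q+\{-1,0\}^d$, respectively, where $q\in\Z^d$. For such a \emph{composite cell} $J$ we put $X_J=\bigcup_{i\in J}X_i$ and $m_J=\mu(X_J)$. Given a coupling $\pi$, let $\bar\pi_J$ be its restriction to $X_J\times Y$ divided by $m_J$, and let $\bar\mu_J$, $\bar\nu_J$ be the marginals of $\bar\pi_J$. We define $m_i$, $\bar\mu_i$ and $\bar\nu_i$ in the same way.
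\end{definition}

We have $h^d/\Lambda\le m_i\le\Lambda h^d$. For $\ell\ge h$, the cells within distance $\ell$ of $\partial X$ have total mass $O(\ell)$. We identify a dyadic cube with the set of basic cells it contains. For a function $F$ on $I$ we write $\|F\|_p^p=h^d\sum_i|F_i|^p$.

An \emph{$A$-iteration} replaces $\bar\pi_J$, for each $J\in\partA$, by the minimizer of
\begin{equation}\label{eq:cell}
\langle c,\cdot\rangle+\veps\KL(\cdot|\bar\mu_J\otimes\bar\nu_J)\quad\text{over }\Pi(\bar\mu_J,\bar\nu_J).
\end{equation}
A \emph{$B$-iteration} does the same for $\partB$. Neither increases $E$, because of the chain rule
\begin{equation}\label{eq:chain}
\KL(\pi|\mu\otimes\nu)=\sum_Jm_J\big[\KL(\bar\pi_J|\bar\mu_J\otimes\bar\nu_J)+\KL(\bar\nu_J|\nu)\big].
\end{equation}

\begin{definition}[Flow update, {\cite[Section 3.2]{MS}}]
A \emph{neighbourhood set} is a symmetric set $\neigh\subset I\times I$ that contains the diagonal. For $(i,j)\in\neigh$ choose any $\gamma_{ij}\in\Pi(\bar\mu_i,\bar\mu_j)$, with $\gamma_{ii}$ the identity coupling. The \emph{gluing edge candidates} of $\pi$ and their costs are
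\[
\hat\pi_{ij}:=\int\delta_{x'}\otimes\pi_x\diff\gamma_{ij}(x,x')\in\Pi(\bar\mu_j,\bar\nu_i),\qquad \bar c_{ij}:=\langle c,\hat\pi_{ij}-\hat\pi_{ii}\rangle .
\]
A \emph{flow} is a non-negative family $(w_{ij})_{(i,j)\in\neigh}$ with $\sum_jw_{ij}=\sum_jw_{ji}=m_i$ for all $i$. The \emph{flow gain} is
\begin{equation}\label{eq:D}
D(\pi):=-\min_w\sum_{(i,j)\in\neigh}w_{ij}\bar c_{ij}\ \ge0,
\end{equation}
and a \emph{flow update} of $\pi$ is $\hat\pi=\sum w_{ij}\hat\pi_{ij}$ for any minimizing flow $w$.
\end{definition}

It is proved in \cite[Section 3.2]{MS} that $\hat\pi\in\Pi(\mu,\nu)$ and
\begin{equation}\label{eq:descent}
\langle c,\hat\pi\rangle=\langle c,\pi\rangle-D(\pi),\qquad\KL(\hat\pi|\mu\otimes\nu)\le\KL(\pi|\mu\otimes\nu).
\end{equation}
The \emph{hybrid scheme} starts from any $\pi^0\in\Pi(\mu,\nu)$. It obtains $\pi^k$ from $\pi^{k-1}$ by an $A$-iteration, a $B$-iteration or a flow update, according to whether $k$ equals $1$, $2$ or $0$ modulo $3$.

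\section{Hybrid scheme with long-range flow updates}\label{sec:upper}

Our aim is to bound the suboptimality of a coupling by its flow gain. Sections \ref{sec:cells} and \ref{sec:spread} show that after a $B$-iteration the gain controls the spread of the cell marginals. Sections \ref{sec:general} and \ref{sec:regular} bound the suboptimality by the gain and the spread. Section \ref{sec:rate} deduces the rate.

\subsection{Structure of the cell solutions}\label{sec:cells}

\begin{lemma}[Entropy after one iteration]\label{lem:entropy}
If $\pi$ is obtained from $\pi'$ by an $A$- or $B$-iteration, then
\[
\KL(\pi|\mu\otimes\nu)\le\KL(\pi'|\mu\otimes\nu)+Ch^2/\veps^2\qquad\text{and}\qquad\veps\KL(\pi|\mu\otimes\nu)\lesssim h+\veps\log n .
\]
\end{lemma}

\begin{proof}
Let $H_J=\KL(\bar\pi_J|\bar\mu_J\otimes\bar\nu_J)$ and $z\in X_J$. Comparison with the product coupling in \eqref{eq:cell} and Pinsker's inequality give
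\[
\veps H_J\le\langle c-c(z,\cdot),\bar\mu_J\otimes\bar\nu_J-\bar\pi_J\rangle\lesssim h\min\{1,\sqrt{H_J}\}.
\]
Thus $H_J\lesssim\min\{h/\veps,h^2/\veps^2\}$. Both claims now follow from \eqref{eq:chain}. For the first, note that $\pi$ and $\pi'$ have the same marginals $\bar\nu_J$. For the second, note that $\bar\nu_J\le\Lambda n^d\nu$.
\end{proof}

From here to the end of Section \ref{sec:regular}, $\pi$ denotes the output of a $B$-iteration, and we abbreviate $D=D(\pi)$ and $G=G(\pi)$. Put
\[
f_i(x):=\int c(x,y)\diff\bar\nu_i(y),\qquad p_i:=\nabla f_i(z_i),\qquad g(x):=\int\nabla c(x,y)\diff\pi_x(y).
\]
The \emph{spread} $\sigma$ of the cell marginals and the variation $\omega$ of $g$ inside the cells are defined by
\[
\sigma_i:=\dev(\nabla c(z_i,\cdot);\bar\nu_i),\qquad\omega_i:=\dev(g;\bar\mu_i),\qquad\sigma:=\sum_im_i\sigma_i,\qquad\omega:=\sum_im_i\omega_i .
\]
Let $\chi_a(i)=1$ if the coordinate $i_a$ is odd, and $\chi_a(i)=-1$ otherwise. The oscillation between odd and even cells is measured by
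\[
\Gamma:=h^d\sum_{a=1}^d\sum_{i\in I}\chi_a(i)\,p_{i,a},\qquad\Gamma_+:=\max\{\Gamma,0\}.
\]

\begin{lemma}[Spread creates oscillation]\label{lem:osc}
For every $\theta\in(0,1]$,
\[
\theta\sigma\lesssim\Gamma_++h+\theta^2\veps/h\qquad\text{and}\qquad\omega\lesssim\Gamma_++h .
\]
\end{lemma}

\begin{proof}
Call $J\in\partB$ \emph{full} if $|J|=2^d$. The other cells touch $\partial X$ and contribute $O(h)$ to each of $\sigma$, $\omega$ and $\Gamma$. Fix a full cell $J$ with centre $z$, and let $\bar\lambda$ be the normalized restriction of $\lambda$ to $X_J$. Then $\bar\mu_J=(1+O(h))\bar\lambda$, and $\bar\lambda$ is invariant under the coordinate reflections about $z$. Set
\begin{align*}
K_J&:=-\int(x-z)\cdot g(x)\diff\bar\mu_J(x),&\Gamma_J&:=2^{-d}\sum_a\sum_{i\in J}\chi_a(i)p_{i,a},\\
\sigma_J&:=\dev(\nabla c(z,\cdot);\bar\nu_J),&\omega_J&:=\dev(g;\bar\mu_J).
\end{align*}
Let $\alpha$ be the potential in \eqref{eq:gibbs} for $\bar\pi_J$. For all $x,x'\in X_J$ outside a null set, Jensen's inequality gives
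\begin{equation}\label{eq:semiconcave}
\alpha(x')-\alpha(x)=-\veps\log\int e^{-(c(x',y)-c(x,y))/\veps}\diff\pi_x(y)\le g(x)\cdot(x'-x)+\tfrac\Lambda2|x'-x|^2 .
\end{equation}

\textbf{Step 1: A competitor.}
Let $P$ be a probability measure and $q$ an $\R^d$-valued function with $|q|\le\Lambda$. We claim that some $\gamma\in\Pi(\bar\mu_J,P)$ satisfies
\begin{equation}\label{eq:competitor}
\KL(\gamma|\bar\mu_J\otimes P)\le\theta^2,\qquad\int(x-z)\cdot q\diff\gamma\le-\frac{\theta h}{8d}\dev(q;P)+Ch^2 .
\end{equation}
Choose $a$ with $\dev(q_a;P)\ge\dev(q;P)/d$. Let $\xi$ and $\eta$ be the functions $\sign(x_a-z_a)$ and $\sign(q_a-\int q_a\diff P)$, centred under $\bar\mu_J$ and $P$ respectively. Then $\gamma:=(1-\theta\,\xi\otimes\eta/4)\,\bar\mu_J\otimes P$ is a coupling. Its relative entropy is bounded by its $\chi^2$-divergence, which is at most $\theta^2$. The second inequality in \eqref{eq:competitor} follows from
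\[
\int(x-z)\diff\bar\mu_J=O(h^2),\qquad\int\xi(x)\,(x-z)\diff\bar\mu_J=\tfrac h2\unit_a+O(h^2),\qquad\int\eta\,q_a\diff P=\dev(q_a;P).
\]

\textbf{Step 2: Lower bounds for $K_J$.}
Take $P=\bar\nu_J$ and $q=\nabla c(z,\cdot)$. By Taylor expansion,
\[
\langle c,\gamma-\bar\pi_J\rangle=\int(x-z)\cdot q\diff\gamma+K_J+O(h^2).
\]
Since $\bar\pi_J$ minimizes \eqref{eq:cell}, the left side is at least $-\veps\theta^2$. Hence
\begin{equation}\label{eq:K1}
\theta h\sigma_J/(8d)\le K_J+\veps\theta^2+Ch^2 .
\end{equation}
Next apply Step 1 with $P=\bar\mu_J$, $q=g$ and $\theta=1$, and integrate \eqref{eq:semiconcave} against $\mathrm d\gamma(x',x)$. The left side vanishes, so
\begin{equation}\label{eq:K2}
h\omega_J/(8d)\le K_J+Ch^2 .
\end{equation}

\textbf{Step 3: An upper bound for $K_J$.}
Let $x^a$ be the reflection of $x$ about $z$ in coordinate $a$. Adding \eqref{eq:semiconcave} for the pairs $(x,x^a)$ and $(x^a,x)$ shows that $g_a(x^a)-g_a(x)\ge-2\Lambda h$ when $x_a>z_a$. Since $x_a-z_a\le h$, it follows that
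\begin{align*}
K_J&=\sum_a\int_{\{x_a>z_a\}}(x_a-z_a)\big(g_a(x^a)-g_a(x)\big)\diff\bar\lambda+O(h^2)\\
&\le h\sum_a\int_{\{x_a>z_a\}}\big(g_a(x^a)-g_a(x)\big)\diff\bar\lambda+Ch^2\ \le\ h\Gamma_J+Ch^2 .
\end{align*}
In the last step we used that the $\lambda$-mean of $g$ on $X_i$ is $p_i+O(h)$, and that the half $\{x_a<z_a\}$ of a $B$-cell consists of the basic cells with $i_a$ odd.

Insert this bound into \eqref{eq:K1} and \eqref{eq:K2}, multiply by $(2h)^d/h$ and sum over the full cells. On the right, $\sum_J(2h)^d\Gamma_J=\Gamma+O(h)$. On the left, for $i\in J$ we have $\bar\nu_i\le C\bar\nu_J$ and $\bar\mu_i\le C\bar\mu_J$, so that $\sigma_i\lesssim\sigma_J+h$ and $\omega_i\lesssim\omega_J$. This proves the lemma.
\end{proof}

\subsection{Flow gain, spread and dual variables}\label{sec:spread}

The next estimate holds for every choice of the couplings $\gamma_{ij}$.

\begin{lemma}[Edge costs]\label{lem:edge}
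For $(i,j)\in\neigh$ we have $\bar c_{ij}=f_i(z_j)-f_i(z_i)+O(h\omega_i+h|z_j-z_i|)$.
\end{lemma}

\begin{proof}
For $x\in X_i$ and $x'\in X_j$,
\[
c(x',y)=c(z_j,y)+\nabla c(x,y)\cdot(x'-z_j)+O(h|z_j-z_i|+h^2).
\]
Integrate against $\mathrm d\pi_x(y)\diff\gamma_{ij}(x,x')$. The first term gives $f_i(z_j)$. The second gives $\int g(x)\cdot(x'-z_j)\diff\gamma_{ij}$, which is $O(h\omega_i+h^2)$ because $\int(x'-z_j)\diff\bar\mu_j=O(h^2)$. Now subtract the same expansion for $j=i$. If $j\ne i$ then $h^2\le h|z_j-z_i|$, and if $j=i$ the claim is trivial.
\end{proof}

\begin{definition}[Odd shifts]
For dyadic $u\in[2h,1]$ let $\swap_u$ be the set of pairs $(i,j)\in I\times I$ with $j-i=\pm(un-1)\unit_a$ for some $a$. Let $\swap:=\bigcup_u\swap_u$.
\end{definition}

The set $\swap_{2h}$ is the nearest-neighbour graph. Every edge of $\swap_u$ joins cells of opposite parity, and so it can exploit the oscillation $\Gamma$.

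\begin{proposition}[The gain controls the spread]\label{prop:spread}
There is a constant $C_0\ge2$ such that, if $\neigh\supset\swap_u$ with $u\ge C_0h$, then for all $\theta\in(0,1]$
\[
\sigma\lesssim\frac1\theta\Big(\frac Du+u\Big)+\frac{\theta\veps}h\qquad\text{and}\qquad h\omega\lesssim D+hu .
\]
\end{proposition}

\begin{proof}
Fix $a$. Pair each $i\in I$ for which $i_a$ is even with $j=i+(un-1)\unit_a$, provided that $j\in I$. The pairs are disjoint, and the unpaired cells have total mass $O(u)$. By Lemma \ref{lem:edge}, each pair satisfies
\[
\bar c_{ij}+\bar c_{ji}=-(u-h)\big(\chi_a(i)p_{i,a}+\chi_a(j)p_{j,a}\big)+O(u^2+h\omega_i+h\omega_j).
\]
Exchanging the mass $h^d/\Lambda$ within each pair, and leaving all other mass in place, defines a flow. Its cost is at least $-D$. Summing over $a$ and using Lemma \ref{lem:osc}, we get
\[
(u-h)\Gamma\le d\Lambda D+C(u^2+h\omega)\le C(D+u^2+h\Gamma_+).
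\]
For $C_0$ large the last term can be absorbed, so $\Gamma_+\lesssim D/u+u$. Both claims now follow from Lemma \ref{lem:osc}.
\end{proof}

To estimate $G$, let $\pi^*$ minimize $\langle c,\cdot\rangle$ over $\Pi(\mu,\nu)$. Gluing along $Y$ gives a random triple $(x,x^*,y)$ with $(x,y)\sim\pi$ and $(x^*,y)\sim\pi^*$. Under the expectation $\EE$, the indices $i$ and $j$ will denote the cells of $x$ and $x^*$. Each of them has law $(m_i)_{i\in I}$.

\begin{lemma}[Dual variables]\label{lem:dual}
There are $\phi:I\to\R$ and $r:I\to[0,\infty)$ with $\sum_im_ir_i=D$ such that the function
\[
V(i,j):=\phi_j-\phi_i-f_i(z_j)+f_i(z_i)
\]
satisfies
\begin{align}
V(i,j)&\le r_i+Ch\big(\omega_i+|z_j-z_i|\big)\qquad\text{for }(i,j)\in\neigh,\label{eq:edge}\\
G&\le\EE\,V(i,j)+C(\sigma+h).\label{eq:GV}
\end{align}
\end{lemma}

\begin{proof}
Linear programming duality for \eqref{eq:D} gives $\phi'$ and $\phi$ with $\phi_i'+\phi_j\le\bar c_{ij}$ on $\neigh$ and $\sum_im_i(\phi'_i+\phi_i)=-D$. Put $r=-\phi'-\phi$, which is non-negative because $\bar c_{ii}=0$. Then $\phi_j-\phi_i\le\bar c_{ij}+r_i$ on $\neigh$, and Lemma \ref{lem:edge} gives \eqref{eq:edge}.

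Next, $G=\EE[c(z_i,y)-c(z_j,y)]+O(h)$. Integrating \eqref{eq:twist} in $y'$ against $\bar\nu_i$ yields
\[
c(z_i,y)-c(z_j,y)\le f_i(z_i)-f_i(z_j)+\Lambda\big(|\nabla c(z_i,y)-p_i|+\sigma_i\big).
\]
Given $i$, the law of $y$ is $\bar\nu_i$, so the last term has expectation $2\Lambda\sigma$. Since $\EE[\phi_j-\phi_i]=0$, we obtain \eqref{eq:GV}.
\end{proof}

On the complete graph this already gives $G\lesssim D+\sigma+h$. On a sparse graph the bound \eqref{eq:edge} has to be extended to pairs that are not edges.

\subsection{Sparse neighbourhoods for general target measures}\label{sec:general}

There is an absolute constant $C_E$ with the following property. On every vertex set $Q$ of even size there is a graph of maximal degree at most $3$ in which every subset $Q'$ with $|Q'|\le|Q|/2$ is left by at least $|Q'|/C_E$ edges. For large $Q$ almost every cubic graph will do \cite{Bo}, and for the finitely many remaining sizes one may take a path. We call such a graph an \emph{expander}. The next lemma adapts the classical concentration of Lipschitz functions on expanders \cite{AM} to allow for errors that are small only on average.

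\begin{lemma}\label{lem:expander}
Suppose that $|\phi_i-\phi_j|\le A+r_i+r_j$ on the edges of an expander on $Q$, where $A>0$ and $r\ge0$. Let $\Phi$ be a median of $\phi$ on $Q$. Then for all $\tau\ge0$
\[
\sum_{i\in Q}\big(|\phi_i-\Phi|-\tau\big)_+\le6C_E\Big(\sum_{i\in Q}r_i+A|Q|\,e^{-\tau/(3C_EA)}\Big).
\]
\end{lemma}

\begin{proof}
Let $v_i=(\phi_i-\Phi-\tau)_+$ and $F(\tau)=\sum_iv_i$. The support of $v$ contains at most half of the vertices. Applying the expansion property to the superlevel sets of $v$ gives
\[
F(\tau)\le C_E\sum_{\text{edges }\{i,j\}}|v_i-v_j|\le3C_E\Big(A\,\#\{v>0\}+\sum_ir_i\Big).
\]
We have $\#\{v>0\}=-F'(\tau)$ for almost every $\tau$. Hence $\tilde F:=F-3C_E\sum_ir_i$ satisfies $\tilde F'\le-\tilde F/(3C_EA)$ and $\tilde F(0)\le3C_EA|Q|$. Integrate this differential inequality, and argue in the same way for $-\phi$.
\end{proof}

\begin{definition}[Sparse neighbourhood sets]\label{def:N}
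A dyadic number $t$ is \emph{admissible} if $h^{1/3}\le t\le\min\{h_0,1/4\}$. For such $t$, every $i\in\{0,\dots,n-1\}^d$ can be written uniquely as
\[
i=tn\,q+v/t+b,\qquad q,b\in\{0,\dots,1/t-1\}^d,\quad v\in\{0,\dots,t^2n-1\}^d,
\]
and we set $i^\dagger:=tn\,b+v/t+q$. The set $\neigh_t$ consists of the diagonal and the pairs $(i,j)\in I\times I$ of the following three kinds:
\begin{enumerate}[label=(\alph*)]
\item $i$ and $j$ are adjacent in a fixed expander on a dyadic cube of side $t$ or $t^2$;
\item $j-i=\pm tn\,\unit_a$ for some $a$;
\item $j=i^\dagger$.
\end{enumerate}
We write $\neigh_*$ for the union of the diagonal, of $\swap$, and of all $\neigh_t$ with $t$ admissible.
\end{definition}

The involution $i\mapsto i^\dagger$ exchanges leading and trailing digits, a pattern known from transpose interconnection networks \cite{MMHE}. Apart from itself, a cell has at most $4d+7$ neighbours in $\neigh_t\cup\swap_u$ and at most $(4d+7)\log_2n$ neighbours in $\neigh_*$.

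\begin{proposition}[The gain and the spread control the gap]\label{prop:general}
Let $\kappa=0$ if $c$ is the squared distance, and $\kappa=d$ otherwise. If $\neigh\supset\neigh_t$ for an admissible $t$, then
\[
G\lesssim t\log(1/t)+t^{-d-1}D+t^{-\kappa}\sigma .
\]
\end{proposition}

\begin{proof}
Put $L=\log(1/t)$. We call the dyadic cubes in $X$ of side $t$ \emph{large}, and those of side $t^2$ \emph{small}. We use \eqref{eq:edge} in the weaker form
\begin{equation}\label{eq:crude}
V(i,j)\le r_i+Ct^2\qquad\text{for }(i,j)\in\neigh .
\end{equation}

\textbf{Step 1: $\phi$ is almost constant on cubes.}
Let $\ell\in\{t,t^2\}$. On the expander edges of a cube of side $\ell$, \eqref{eq:crude} and the symmetry of $\neigh$ give $|\phi_i-\phi_j|\le A+r_i+r_j$ with $A=C\ell$. Apply Lemma \ref{lem:expander} with $\tau=3C_EA(d+2)L$. Let $R_i$ be the sum of $r_i$ and of the two excesses $(|\phi_i-\Phi|-\tau)_+$, one for the large and one for the small cube containing $i$. Then $\|R\|_1\lesssim D+t^{d+2}$, and
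\begin{equation}\label{eq:flat}
|\phi_i-\phi_j|\le C\ell L+R_i+R_j\qquad\text{if $i,j$ lie in the same cube of side }\ell\in\{t,t^2\}.
\end{equation}

\textbf{Step 2: $p$ is almost constant on small cubes.}
Extend $R$ by zero outside $I$ and put
\[
R'_i:=\frac1t\Big(2R_i+\sum_{a,\pm}R_{i\pm tn\unit_a}\Big),\qquad\text{so that}\qquad\|R'\|_1\lesssim D/t+t^{d+1}.
\]
Suppose that $P$ and $P+t\unit_a$ are both small cubes, and let $i\in P$ and $j\in P+t\unit_a$. Put $i^+=i+tn\unit_a$ and $j^-=j-tn\unit_a$. Adding \eqref{eq:crude} for the edges $(i,i^+)$ and $(j,j^-)$ gives
\[
(\phi_{i^+}-\phi_j)+(\phi_{j^-}-\phi_i)\le t(p_{i,a}-p_{j,a})+Ct^2+r_i+r_j .
\]
Each difference on the left is taken within one small cube. By \eqref{eq:flat}, there is therefore a constant $C_1$ with
\begin{equation}\label{eq:mono}
p_{j,a}\le p_{i,a}+C_1tL+R_i'+R_j' .
\end{equation}

Call a small cube $P$ \emph{interior} if all the cubes $P_a^\pm:=P\pm t\unit_a$ lie in $X$. Write $p_P$ and $R'_P$ for the means of $p$ and $R'$ over $P$. If $P$ is interior and $i\in P$, averaging \eqref{eq:mono} over the other index gives
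\begin{equation}\label{eq:sandwich}
p_{P_a^+,a}-C_1tL-R'_{P_a^+}-R_i'\ \le\ p_{i,a}\ \le\ p_{P_a^-,a}+C_1tL+R'_{P_a^-}+R'_i .
\end{equation}
For interior $P$ define
\[
o_P:=\sum_a\Big(p_{P_a^-,a}-p_{P_a^+,a}+2C_1tL+R'_{P_a^-}+R'_{P_a^+}+2R'_P\Big),
\]
and let $o_P:=2\Lambda$ for the other small cubes. Averaging \eqref{eq:sandwich} over $i$ shows that $o_P\ge0$, and \eqref{eq:sandwich} also gives
\begin{equation}\label{eq:pconst}
|p_i-p_k|\le o_P+d(R_i'+R_k')\qquad\text{for }i,k\in P .
\end{equation}
We claim that
\begin{equation}\label{eq:osum}
\sum_P\mu(P)\,o_P\lesssim tL+\|R'\|_1 .
\end{equation}
The cubes that are not interior have total mass $O(t)$, so only the terms containing $p$ need attention. Collect these terms according to the cube $P$ on which $p$ is averaged. If $P$ has distance more than $3t$ from $\partial X$, the coefficient of $p_{P,a}$ is $\mu(P_a^+)-\mu(P_a^-)$. This is $O(t\mu(P))$ because the density of $\mu$ is Lipschitz. The remaining cubes have coefficients $O(\mu(P))$ and total mass $O(t)$. As $|p|\le\Lambda$, this proves \eqref{eq:osum}.

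\textbf{Step 3: Arbitrary pairs.}
Let $i,j\in I$. Let $P$ be the small cube containing $i$, and $Q=t(b+[0,1]^d)$ the large cube containing $j$. Put
\[
H:=\{k\in P:\ k\equiv b\bmod1/t\}.
\]
Since $t^3\ge h$, the number $t^2n$ is a multiple of $1/t$, and so $|H|=t^d|P|$. For $k\in H$ we have $k^\dagger\in Q$, hence $(k,k^\dagger)\in\neigh$, and
\[
V(i,j)=V(k,k^\dagger)+(\phi_j-\phi_{k^\dagger})+(\phi_k-\phi_i)+\big[(f_k-f_i)(z_j)-(f_k-f_i)(z_i)\big]+O(t).
\]
Integrating \eqref{eq:twist} at $x=z_i$ against $\bar\nu_i\otimes\bar\nu_k$ bounds the bracket by $C(|p_i-p_k|+t^2+\sigma_i+\sigma_k)$. For the squared distance the terms $\sigma_i+\sigma_k$ can be omitted, because $f_k-f_i$ is then affine with gradient $p_k-p_i+O(t^2)$. By \eqref{eq:crude}, \eqref{eq:flat} and \eqref{eq:pconst},
\[
V(i,j)\lesssim\big(tL+o_P+R_i'+R_j+\sigma_i\big)+\big(R'_k+R_{k^\dagger}+\sigma_k\big).
\]
Average over $k\in H$ and take the expectation $\EE$. By \eqref{eq:osum}, the first group contributes $O(tL+\|R'\|_1+\sigma)$. For the second group, note that $\avg_HF\le t^{-d}\avg_PF$ for every $F\ge0$, so $\EE\avg_HF\lesssim t^{-d}\|F\|_1$. Since $k\mapsto k^\dagger$ is injective, we arrive at
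\[
\EE\,V(i,j)\lesssim tL+t^{-d}\|R'\|_1+t^{-\kappa}\sigma\lesssim tL+t^{-d-1}D+t^{-\kappa}\sigma .
\]
The proposition follows from \eqref{eq:GV}.
\end{proof}

\subsection{Wide stencils for regular transport maps}\label{sec:regular}

When the optimal map is regular, an explicit sparse graph performs almost as well as the complete graph. It is a multiscale version of the wide stencils used for the Monge--Amp\`ere equation \cite{Ob}.

\begin{definition}
The problem is \emph{regular} if $X=[0,1]^d$, $\lambda$ is Lebesgue measure, $c$ is the squared distance, and $\nu=T_\#\mu$, where $T=\nabla U$ is $\Lambda$-Lipschitz and $U$ is $1/\Lambda$-strongly convex on $X$. For an integer $K\ge1$ let
\[
\wide_K:=\big\{(i,j)\in I\times I:\ j-i\in2^l\{-K,\dots,K\}^d\text{ for some integer }l\ge0\big\}.
\]
\end{definition}

\begin{proposition}\label{prop:regular}
There is an integer $K_0=K_0(d,\Lambda)$ such that, if the problem is regular and $\neigh\supset\wide_{K_0}$, then
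\[
G\lesssim\sigma+h+(D+h\omega)\log^2n .
\]
\end{proposition}

\begin{proof}
Let $\vartheta$ be a small dyadic number, to be fixed at the end, and put $K=\vartheta^{-d-1}$ and $K_0=2K$. Until then, implied constants do not depend on $\vartheta$.

\textbf{Step 1: Reduction.}
We take $\pi^*=(\mathrm{id},T)_\#\mu$, so that $y=T(x^*)$. Since $x$ and $x^*$ have the same law,
\[
G=\EE\big[U(x)-U(x^*)-T(x^*)\cdot(x-x^*)\big]\ge\tfrac1{2\Lambda}\EE|x-x^*|^2 .
\]
Let $v_i=|T(z_i)-\int y\diff\bar\nu_i|$, and let $\ell(i,j)$ be the smallest dyadic number that is at least $\max\{h,|z_i-z_j|_\infty\}$. As $T$ is Lipschitz, Jensen's inequality gives
\begin{equation}\label{eq:L2}
\|v\|_2^2+\EE\,\ell(i,j)^2\lesssim G+h^2 .
\end{equation}
Put $\alpha(z)=|z|^2/2-U(z)$, $F_i=f_i-\alpha$ and $\psi_i=\phi_i-\alpha(z_i)$. Then
\[
V(i,j)=\psi_j-\psi_i-F_i(z_j)+F_i(z_i),\qquad|\nabla F_i(z)|\le v_i+\Lambda|z-z_i|.
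\]
With $\tilde r_i=r_i+Ch\omega_i$, inequality \eqref{eq:edge} reads $V(i,j)\le\tilde r_i+Ch|z_j-z_i|$ on $\neigh$.

\textbf{Step 2: Regularity of $\psi$.}
For dyadic $\ell\in[h,1]$ let $A_\ell$ be the operator that averages over dyadic cubes of side $\ell$. Set $\hat v=\max_\ell A_\ell v$ and $R=\sum_\ell A_\ell\tilde r$. Then $\|R\|_1\lesssim(D+h\omega)\log n$, and $\|\hat v\|_2\le2\|v\|_2$ by Doob's maximal inequality.

Any two children of a dyadic cube of side $2\ell$ are matched, by translation, through edges of $\wide_1$. On these edges $\psi_j-\psi_i\le C\ell(\ell+v_i)+\tilde r_i$. Averaging gives
\[
|A_\ell\psi-A_{2\ell}\psi|\lesssim\ell(\ell+A_{2\ell}v)+A_{2\ell}\tilde r .
\]
Summing over the scales, we obtain the pointwise bound
\begin{equation}\label{eq:psi}
|\psi-A_\ell\psi|\lesssim\ell(\ell+\hat v)+R .
\end{equation}

\textbf{Step 3: Arbitrary pairs.}
Let $i,j\in I$ and $\ell=\ell(i,j)$. If $\ell\le Kh$, then $(i,j)\in\neigh$ and $V(i,j)\lesssim R_i+h$. Otherwise let $Q$ be the dyadic cube of side $\vartheta\ell$ containing $j$, and put
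\[
H:=\{k\in Q:\ z_k-z_i\in(\ell/K)\Z^d\}.
\]
Then $(i,k)\in\wide_{2K}$ for all $k\in H$. Moreover, $H$ has exactly one element in each dyadic subcube of $Q$ of side $\ell/K$. Hence $|H|=(\vartheta K)^d$ and $\avg_HA_{\ell/K}\psi=(A_{\vartheta\ell}\psi)_j$. It follows that
\[
V(i,j)=(\psi-A_{\vartheta\ell}\psi)_j+\avg_{k\in H}\big[V(i,k)+(A_{\ell/K}\psi-\psi)_k+F_i(z_k)-F_i(z_j)\big].
\]
Together with \eqref{eq:psi}, this gives
\begin{equation}\label{eq:Vreg}
V(i,j)\lesssim h+R_i+R_j+\vartheta\ell(\ell+v_i+\hat v_j)+\avg_H\big(R+\ell\hat v/K\big).
\end{equation}
The same bound holds without the last term when $\ell\le Kh$.

\textbf{Step 4: Averaging.}
For dyadic $\ell>Kh$ and $k\in I$ define
\[
\rho_\ell(k):=h^{-d}\,\EE\big[\mathbf 1\{\ell(i,j)=\ell,\ k\in H\}\big]/(\vartheta K)^d .
\]
For given $k$ and $\ell$, at most $(4K+1)^d$ values of $i$ contribute, and each has probability $O(h^d)$. Thus $\rho_\ell\lesssim\vartheta^{-d}$. Also, $\|\rho_\ell\|_1$ is the probability that $\ell(i,j)=\ell$. Because the scales are geometric,
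\[
\Big(\sum_\ell\ell\rho_\ell\Big)^2\le2\sum_\ell\ell\rho_\ell\sum_{\ell'\le\ell}\ell'\rho_{\ell'}\lesssim\vartheta^{-d}\sum_\ell\ell^2\rho_\ell ,
\]
and so $\|\sum_\ell\ell\rho_\ell\|_2^2\lesssim\vartheta^{-d}\,\EE\,\ell(i,j)^2$. By \eqref{eq:L2} and the Cauchy--Schwarz inequality, the last term of \eqref{eq:Vreg} therefore has expectation
\[
h^d\sum_{k,\ell}\rho_\ell(k)\big(R_k+\ell\hat v_k/K\big)\lesssim\vartheta^{-d}\|R\|_1\log n+\vartheta^{-d/2}K^{-1}(G+h^2).
\]
The other terms have expectation $O(h+\|R\|_1+\vartheta(G+h^2))$. Since $\vartheta^{-d/2}K^{-1}\le\vartheta$, inequality \eqref{eq:GV} becomes
\[
G\le C\vartheta G+C(\sigma+h)+C\vartheta^{-d}(D+h\omega)\log^2n .
\]
Choosing $\vartheta$ with $C\vartheta\le1/2$ completes the proof.
\end{proof}

\subsection{Convergence rate}\label{sec:rate}

\begin{theorem}[Mesh-independent convergence of the hybrid scheme]\label{thm:main}
In the setting of Section \ref{sec:setting} there is a constant $C=C(d,\Lambda,h_0)$ with the following property. Let $\delta\in(0,1/2]$. Let $(\pi^k)_k$ be generated by the hybrid scheme from any $\pi^0\in\Pi(\mu,\nu)$, with any gluing edge candidates. Then
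\begin{equation}\label{eq:main}
\Delta(\pi^k)\le\Delta_0(\pi^k)\le\delta+C\exp\Big(-\frac k{CM}\Big)\qquad\text{for all }k\ge2
\end{equation}
in each of the following cases.
\begin{enumerate}[label=(\roman*)]
\item $\neigh\supset\neigh_*$ and $h+\veps\log n\le\delta^{2d+3}/C$, with
\[
M=\delta^{-(4d+4)}\big(1+\veps^2/h^2\big).
\]
\item $c$ is the squared distance, $\neigh\supset\neigh_*$ and $h^{1/3}\log n+\sqrt\veps+\veps\log n\le\delta/C$, with
\[
M=\big(\delta^{-1}\log\delta^{-1}\big)^{d+1}+\delta^{-3}\veps^2/h^2 .
\]
\item The problem is regular, $\neigh\supset\swap\cup\wide_{K_0}$ and $h+\sqrt\veps+\veps\log n\le\delta/C$, with
\[
M=\delta^{-1}+\log^2n+\delta^{-3}\veps^2/h^2 .
\]
\end{enumerate}
In (i) and (ii), $\neigh_*$ may be replaced by a single set $\neigh_t\cup\swap_u$, which has at most $4d+7$ neighbours per cell. In each of the two cases, $t$ and $u$ depend only on $\delta$, $\veps$, $h$, $d$, $\Lambda$ and $h_0$.
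\end{theorem}

\begin{proof}
Let $\kappa=d$ in case (i) and $\kappa=0$ in the other cases. Let $a_0>0$ be a small constant, which is fixed before $C$. Let $t$ be the largest dyadic number with $t\le a_0\delta/\log\delta^{-1}$, and put
\[
\eta=a_0\delta t^\kappa,\qquad\theta=\min\{1,\eta h/\veps\}.
\]
Let $u$ be the largest dyadic number with $u\le\theta\eta$.

If $C$ is large in terms of $a_0$, the hypotheses imply that $\eta\ge2C_0h$ and $\eta^2\ge2C_0\veps$, and in cases (i) and (ii) that $t$ is admissible. In case (i) this holds because $t^3$ and $\eta^2$ are bounded below by multiples of $\delta^{2d+3}$. In case (ii), admissibility uses $\log\delta^{-1}\le\log n$. In all cases we conclude that $u\ge\theta\eta/2\ge C_0h$.

Let $\pi$ be the output of a $B$-iteration. In the next three displays the implied constants do not depend on $a_0$. Proposition \ref{prop:spread} gives
\[
\sigma\lesssim\eta+\frac D{\theta^2\eta}\le\eta+M'D,\qquad M':=\eta^{-1}+\eta^{-3}\veps^2/h^2 .
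\]
In cases (i) and (ii), Lemma \ref{lem:entropy} and Proposition \ref{prop:general} then yield
\[
\Delta_0(\pi)\lesssim t\log(1/t)+a_0\delta+\veps\log n+\big(t^{-d-1}+t^{-\kappa}M'\big)D,
\]
where $t\log(1/t)\lesssim a_0\log(1/a_0)\,\delta$. Only the edges of $\neigh_t\cup\swap_u$ have been used here. In case (iii) we apply Proposition \ref{prop:regular} instead. As $h\omega\lesssim D+hu$ and $hu\log^2n\lesssim\eta$, it yields
\[
\Delta_0(\pi)\lesssim a_0\delta+\veps\log n+\big(M'+\log^2n\big)D .
\]
Choose $a_0$ small and then $C$ large. In all three cases we obtain
\begin{equation}\label{eq:gap}
\Delta_0(\pi)\le\delta+C_2M\,D(\pi)
\end{equation}
with a constant $C_2\ge1$. For case (i), note that $t^{-d}\eta^{-3}\lesssim\delta^{-(4d+3)}(\log\delta^{-1})^{4d}\lesssim\delta^{-(4d+4)}$.

Finally let $b_l=\Delta_0(\pi^{3l+2})-\delta$. Each $\pi^{3l+2}$ is the output of a $B$-iteration and the input of a flow update. By \eqref{eq:descent}, \eqref{eq:gap} and the monotonicity of $E$,
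\[
b_{l+1}\le b_l-D(\pi^{3l+2})\le\Big(1-\frac1{C_2M}\Big)b_l .
\]
Lemma \ref{lem:entropy} gives $b_0\le C$, even if $E(\pi^0)=\infty$. Since $\Delta_0(\pi^k)$ is non-increasing in $k$, \eqref{eq:main} follows.
\end{proof}

\section{Lower bounds and freezing}\label{sec:lower}

\subsection{The dependence on the regularization is optimal}

A flow update cannot create dependence between $x$ and $y$, and a domain decomposition step can create only a little. This limits the speed of the scheme on every graph.

\begin{proposition}\label{prop:lower}
Let $\neigh$ be any neighbourhood set and let $\pi^0=\mu\otimes\nu$. Then the iterates of the hybrid scheme satisfy
\[
\|\pi^k-\pi^0\|\le C\sqrt k\,h/\veps\qquad\text{and}\qquad\Delta(\pi^k)\ge\Delta(\pi^0)-C\sqrt k\,h/\veps .
\]
\end{proposition}

\begin{proof}
Lemma \ref{lem:entropy} and \eqref{eq:descent} give $\KL(\pi^k|\pi^0)\le Ckh^2/\veps^2$, so the first bound is Pinsker's inequality. For the second, fix $z\in X$ and note that
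\[
E(\pi^0)-E(\pi^k)\le\langle c-c(z,\cdot),\pi^0-\pi^k\rangle\lesssim\|\pi^k-\pi^0\|.\qedhere
\]
\end{proof}

\begin{remark}
Let $\lambda$ be Lebesgue measure, and fix data for which $\mu\otimes\nu$ does not minimize $E$ at $\veps=1$. By \eqref{eq:gibbs}, this is the case for the squared distance unless $\nu$ is a Dirac mass. The gap $\Delta(\mu\otimes\nu)$ can only grow as $\veps$ decreases. Fix an accuracy smaller than its value at $\veps=1$, and let $h+\veps\log n$ be small. By Theorem \ref{thm:main} and Proposition \ref{prop:lower}, the worst-case number of iterations on $\neigh_*$ is then of exact order $1+\veps^2/h^2$. No graph achieves a smaller order, not even the complete one.
\end{remark}

Following \cite{BMS,MS}, we assign the time step $1/n$ to one iteration. On this time scale the two bounds meet at $\veps\sim n^{-1/2}$.

\begin{corollary}[Threshold for freezing]
Let $\lambda$ be Lebesgue measure, and fix $\mu$, $\nu$, $c$ and $\tau>0$. Let $\pi^{n,k}$ be the hybrid iterates with cell size $1/n$ and regularization $\veps_n$, and let $n\to\infty$.
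\begin{enumerate}[label=(\roman*)]
\item If $n\veps_n^2\to0$ and $\neigh=\neigh_*$, then $\Delta_0(\pi^{n,\lfloor\tau n\rfloor})\to0$, uniformly over all initial couplings. In particular, every weak* cluster point of $(\pi^{n,\lfloor\tau n\rfloor})_n$ is an optimal unregularized coupling.
\item If $n\veps_n^2\to\infty$ and $\pi^{n,0}=\mu\otimes\nu$, then $\|\pi^{n,\lfloor\tau n\rfloor}-\mu\otimes\nu\|\to0$ for every choice of neighbourhood sets.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i) we have $\veps_n\log n\to0$ and $n/(1+n^2\veps_n^2)\to\infty$. Apply Theorem \ref{thm:main}(i) with $\delta$ fixed, and then let $\delta\to0$. Part (ii) follows from Proposition \ref{prop:lower}.
\end{proof}

\subsection{Short edges do not suffice}

We now show that Theorem \ref{thm:main} fails without long edges. Consider the arch
\[
X=[0,1]^2\setminus\big((\tfrac14,\tfrac34)\times[0,\tfrac34)\big)
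\]
with the uniform probability measure $\mu$. Let $Y=\{y_0,y_1\}$ with $y_0=(0,\frac12)$ and $y_1=(0,-\frac12)$, and let $c$ be the squared distance. Then $c(x,y_1)-c(x,y_0)=x_2$. A coupling is described by the function $v(x)=\pi_x(\{y_1\})$, which may be pictured as the density of a liquid under gravity.

We fill the two legs of the arch to different levels. Let $\zeta(x)=\frac12$ for $x_1\le\frac14$ and $\zeta(x)=\frac14$ for $x_1\ge\frac34$, with affine interpolation in between. Define $\pi^0$ by
\[
v^0(x)=\big(1+e^{(x_2-\zeta(x))/\veps}\big)^{-1},
\]
and let $\nu$ be its $Y$-marginal. The assumptions of Section \ref{sec:setting} hold with constants independent of $\veps$.

\begin{proposition}
There is an absolute constant $\veps_0>0$ such that the following holds in this example for all $\veps\le\veps_0$ and $h\le1/32$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that all composite cells and all sets $X_i\cup X_j$ with $(i,j)\in\neigh$ have diameter at most $\ell<1/8$. Then the hybrid scheme satisfies $\Delta(\pi^k)\ge1/200$ for all $k\le1/(256\,\ell\veps)$.
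\item Domain decomposition without flow updates satisfies $\Delta(\pi^k)\ge1/200$ for all $k\le e^{1/(16\veps)}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Exchange, by translation, the values of $v^0$ on the rectangles $[0,\frac14]\times[\frac38,\frac12]$ and $[\frac34,1]\times[\frac14,\frac38]$, each of which has mass $1/20$. This preserves the marginals and the entropy. As $\veps\to0$, $v^0$ tends to $1$ almost everywhere on the first rectangle and to $0$ on the second. The cost therefore decreases by an amount that tends to $\frac18\cdot\frac1{20}$. Thus $\liminf_{\veps\to0}\Delta(\pi^0)\ge1/160$, and it suffices to show that $E(\pi^0)-E(\pi^k)\le e^{-1/(32\veps)}$ in the stated ranges of $k$.

Let $v^k$ describe $\pi^k$, and put $q_k=\int\zeta\,(v^0-v^k)\diff\mu$. From $\veps\log(v^0/(1-v^0))=\zeta-x_2$ we obtain the identity
\[
E(\pi^k)-E(\pi^0)=\veps\KL(\pi^k|\pi^0)-q_k .
\]
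Since $E$ does not increase along the iterations, it follows that
\begin{equation}\label{eq:q}
E(\pi^0)-E(\pi^k)\le q_k,\qquad\veps\KL(\pi^k|\pi^0)\le q_k .
\end{equation}

Let $Z=\{x\in X:x_2\ge5/8\}\times\{y_1\}$, so that $\pi^0(Z)\le e^{-1/(8\veps)}$. Each step of the algorithm rearranges the mass assigned to $y_1$ within subsets of $X$ of diameter at most $\ell$. These are the composite cells or, by the formula $\hat\pi-\pi=\sum w_{ij}(\hat\pi_{ij}-\hat\pi_{ii})$, the sets $X_i\cup X_j$. On such a set $\zeta$ oscillates by at most $\ell/2$. If the set contains a point with $x_2<5/8$, it lies in one leg of the arch, where $\zeta$ is constant. Hence
\begin{equation}\label{eq:flux}
q_{k+1}-q_k\le\tfrac\ell2\,\pi^k(Z).
\end{equation}

\textbf{Item (i):}
Let $\eta=e^{-1/(16\veps)}$ and assume $\veps\le1$. The entropy inequality $\int F\diff\pi^k\le\KL(\pi^k|\pi^0)+\log\int e^F\diff\pi^0$ with $F=\mathbf 1_Z/(16\veps)$, together with \eqref{eq:q}, gives $\pi^k(Z)\le16(q_k+\eta)$. By \eqref{eq:flux},
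\[
q_{k+1}+\eta\le(1+8\ell)(q_k+\eta).
\]
As $q_0=0$, we get $q_k\le\eta\,e^{8\ell k}\le e^{-1/(32\veps)}$ for $k\le1/(256\,\ell\veps)$.

\textbf{Item (ii):}
Write $v_b(x)=(1+e^{(x_2-b)/\veps})^{-1}$. We show by induction that $v^k\le v_{1/2}$, which is true for $k=0$. By \eqref{eq:gibbs}, on each composite cell $v^{k+1}=v_b$ for some constant $b$. On that cell $v^{k+1}$ has the same integral as $v^k$, which forces $b\le1/2$. Consequently $\pi^k(Z)\le e^{-1/(8\veps)}$ for all $k$. Now \eqref{eq:flux} with $\ell=3h$ gives $q_k\le ke^{-1/(8\veps)}\le e^{-1/(16\veps)}$ in the stated range.
\end{proof}

For nearest neighbours we may take $\ell=3h$. The hybrid scheme then needs at least $n/(768\,\veps)$ iterations, and so it freezes whenever $\veps\to0$. For $\veps=h^2$ this is order $n^3$, whereas a number of iterations independent of $n$ suffices on $\neigh_*$.

\section{Conclusion}

On a suitable sparse graph, a flow update that follows a domain decomposition step removes a definite fraction of the suboptimality above the level $\delta$. The hybrid scheme therefore reaches a prescribed accuracy in order $1+\veps^2/h^2$ iterations, from every initial coupling, and this order is optimal among all graphs. Both updates are needed. Flow updates alone leave the product coupling unchanged, and domain decomposition alone can take exponentially long.

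Our counterexample for short edges uses a non-convex domain. It remains open whether nearest-neighbour flow updates prevent freezing for the squared distance on convex domains, as the experiments in \cite{MS} suggest. It would also be interesting to determine the best dependence on $\delta$ for graphs of bounded degree, and to test whether long edges reduce the running time in practice.

\begin{thebibliography}{99}

\bibitem{AM} N.~Alon and V.~D. Milman. $\lambda_1$, isoperimetric inequalities for graphs, and superconcentrators. \emph{J. Combin. Theory Ser. B}, 38:73--88, 1985.

\bibitem{AHT} S.~Angenent, S.~Haker, and A.~Tannenbaum. Minimizing flows for the Monge--Kantorovich problem. \emph{SIAM J. Math. Anal.}, 35:61--97, 2003.

\bibitem{Be} J.-D. Benamou. A domain decomposition method for the polar factorization of vector-valued mappings. \emph{SIAM J. Numer. Anal.}, 32:1808--1838, 1995.

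\bibitem{Bo} B.~Bollob\'as. The isoperimetric number of random regular graphs. \emph{European J. Combin.}, 9:241--244, 1988.

\bibitem{BMS} M.~Bonafini, I.~Medina, and B.~Schmitzer. Asymptotic analysis of domain decomposition for optimal transport. \emph{Numer. Math.}, 153:451--492, 2023.

\bibitem{BS} M.~Bonafini and B.~Schmitzer. Domain decomposition for entropy regularized optimal transport. \emph{Numer. Math.}, 149:819--870, 2021.

\bibitem{KNP} A.~B. Khesin, A.~Nikolov, and D.~Paramonov. Preconditioning for the geometric transportation problem. arXiv:1902.08384, 2019.

\bibitem{MMHE} G.~C. Marsden, P.~J. Marchand, P.~Harvey, and S.~C. Esener. Optical transpose interconnection system architectures. \emph{Optics Letters}, 18:1083--1085, 1993.

\bibitem{MS} I.~Medina and B.~Schmitzer. Flow updates for domain decomposition of entropic optimal transport. \emph{ESAIM Math. Model. Numer. Anal.}, 59:1239--1270, 2025. arXiv:2405.09400.

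\bibitem{Ob} A.~M. Oberman. Wide stencil finite difference schemes for the elliptic Monge--Amp\`ere equation and functions of the eigenvalues of the Hessian. \emph{Discrete Contin. Dyn. Syst. Ser. B}, 10:221--238, 2008.

\bibitem{PC} G.~Peyr\'e and M.~Cuturi. Computational optimal transport. \emph{Found. Trends Mach. Learn.}, 11:355--607, 2019.

\bibitem{Sch} B.~Schmitzer. A sparse multiscale algorithm for dense optimal transport. \emph{J. Math. Imaging Vision}, 56:238--259, 2016.

\bibitem{TW} A.~Toselli and O.~Widlund. \emph{Domain Decomposition Methods: Algorithms and Theory}. Springer, 2005.

\bibitem{XWZ} Y.~Xie, Z.~Wang, and Z.~Zhang. Randomized methods for computing optimal transport without regularization and their convergence analysis. arXiv:2212.07046, 2022.

\end{thebibliography}

\end{document}
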